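\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,times}
\usepackage[T1]{fontenc}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\vspace{1ex}\noindent{\bf #1}\hspace{0.5em}}{\hfill\rule{.07in}{.1in}\par\vspace{1ex}}

\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\AM}{\mathbf{A}}
\newcommand{\BM}{\mathbf{B}}
\newcommand{\EM}{\mathbf{E}}
\newcommand{\FM}{\mathbf{F}}
\newcommand{\GM}{\mathbf{G}}
\newcommand{\IM}{\mathbf{I}}
\newcommand{\KM}{\mathbf{K}}
\newcommand{\MM}{\mathbf{M}}
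\newcommand{\PM}{\mathbf{P}}
\newcommand{\QM}{\mathbf{Q}}
\newcommand{\RM}{\mathbf{R}}
\newcommand{\TM}{\mathbf{T}}
\newcommand{\UM}{\mathbf{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{On the optimal convergence rate of Kaczmarz-type algorithms with subquadratic memory and autoregressive rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kaczmarz algorithm (KA) stores a single vector, and it is slow when the rows are correlated. This note asks how much of the slowness is forced by the lack of memory. An unknown Gaussian vector in $\R^n$ is observed in sweeps of about $\eta n$ rows, which drift as a stationary Gaussian autoregression with polynomial $\Phi$. For small $\eta$, bounded $\eta N$ and $n\to\infty$, we prove that the least relative mean square error after $N$ sweeps, over all algorithms with $o(n^2)$ bits, is $\exp(-\mu\eta N+O(\sqrt\eta))$. Here $\mu$ is the energy of the causal part of the all-pass filter $\Phi(z^{-1})/\Phi(z)$. The rate is attained by a filtered KA that stores $3n$ numbers, and for first-order drift by the KA itself. A non-asymptotic first-order bound shows that persistent excitation does not permit acceleration, even with randomization. For windows of at least $5n$ rows and a large squared condition number $\kappa$, the worst-case error after $K$ windows is at least of order $\exp(-O(K/\kappa))$, provided that the memory $S\ge n$ satisfies $S(K/\kappa+\log\kappa)\le c\,(n/\kappa)^2$ for a small constant $c$.
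\end{abstract}

\section{Problem Statement}
The Kaczmarz algorithm (KA) \cite{ka} estimates a vector $\xv\in\R^n$ from consistent equations $\av_k^T\xv=b_k$, $k=1,2,\dots$, through the recursion
\begin{align}
\xv_k=\xv_{k-1}+\lambda\,\frac{b_k-\av_k^T\xv_{k-1}}{\|\av_k\|^2}\,\av_k,\qquad 0<\lambda<2 .
\label{eq.ka}
\end{align}
Dai and Sch\"on \cite{ds} regarded the error of \eqref{eq.ka} as the state of a time-varying linear system, and bounded its decay over a window of rows by means of the smallest singular value of that window. Such bounds, see also \cite{oz,yd}, remain valid when the rows never repeat. This is the usual situation in recursive identification, where \eqref{eq.ka} is called the normalized LMS algorithm.

The bounds deteriorate when the rows are strongly correlated. Least squares, in contrast, is exact after $n$ linearly independent equations, but it stores a matrix. We ask for the best rate that {\em any} algorithm can reach without storing a matrix.

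An {\em $S$-bit estimator} reads the equations once, in order, and keeps a state that takes at most $2^S$ values. The new state is an arbitrary measurable function of $k$, the old state and the exact pair $(\av_k,b_k)$. The estimate $\hat\xv$ is a function of the final state. All these functions may also depend on a random seed, which is independent of the data and is not counted as memory.

The rows come in sweeps of length $q$ and drift from one sweep to the next. Let $\AM_j\in\R^{q\times n}$ contain the rows of sweep $j$, and let $\bv_j=\AM_j\xv$. We assume that $(\AM_j)_{j\in\mathbb Z}$ is the stationary solution of
\begin{align}
\sum_{l=0}^{d}\phi_l\AM_{j-l}=\sigma\EM_j,\qquad \phi_0=1,\quad d\ge1,
\label{eq.ar}
\end{align}
where the $\EM_j$ are independent {\em standard} Gaussian matrices, i.e., their entries are independent $\mathcal N(0,1)$ variables. The real polynomial $\Phi(z)=\sum_l\phi_lz^l$ has no zeros in $|z|\le1$, and $\sigma>0$ is chosen so that each $\AM_j$ is standard Gaussian. The unknown $\xv\sim\mathcal N(0,\IM)$ is independent of the rows, and the estimator reads sweeps $1,\dots,N$. Every row is thus white, and the whole difficulty lies in the correlation over time. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Differential entropy $h$ and mutual information $I$ are measured in nats.

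Memory lower bounds are known for independent rows, which is the case $\Phi=1$. Sharan, Sidford and Valiant \cite{ssv} showed that with $n^2/4$ bits, $\Omega(n\log\log(1/\epsilon))$ rows are needed to reach a sufficiently small error $\epsilon$. They asked whether the $O(n\log(1/\epsilon))$ rows used by the randomized KA \cite{sv} are optimal. This was recently confirmed up to a constant factor \cite{o1,o2,o3}. Dagan, Kur and Shamir \cite{dks} proved that quadratic memory is needed to solve a square system in one pass. These results do not describe the cost of correlation between the rows.

In this note we determine that cost, including its leading constant. An estimator with little memory can keep old residuals, but not old rows. It can therefore multiply a row by past residuals and not by future ones, which turns the design of the algorithm into a causal filtering problem. Our main result says that no nonlinear or randomized use of the memory does better than the solution of this filtering problem.

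The proof uses independent copies of $\xv$ drawn from its posterior, and measures information conditionally on data that the estimator does not have. Both devices are used for independent rows in \cite{o2}. The underlying change of variables is of Blaschke--Petkantschin type, as in \cite{dr}, and revealing all future matrices is in the spirit of the conservative protocols of \cite{djs}. What is added here is an entropy balance for one sweep that involves both the forward and the backward innovations of \eqref{eq.ar}.

Section~\ref{sec:res} contains the results and their proofs. They are compared with earlier bounds in Section~\ref{sec:disc}, and Section~\ref{sec:sum} lists what remains open.

\section{The new convergence results}
\label{sec:res}
Expand the all-pass filter associated with $\Phi$ on the unit circle, and let $\mu$ be the energy of its causal part:
\begin{align}
\frac{\Phi(z^{-1})}{\Phi(z)}=\sum_{l\ge-d}g_lz^l,\qquad \mu\triangleq\sum_{l\ge0}g_l^2=1-\sum_{l=1}^{d}g_{-l}^2 .
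\label{eq.mu}
\end{align}
The $g_l$ decay geometrically, and we put $g_l=0$ for $l<-d$. The backward innovations of \eqref{eq.ar} are
\begin{align}
\GM_j\triangleq\frac1\sigma\sum_{l=0}^d\phi_l\AM_{j+l}=\sum_{i\le j+d}g_{j-i}\EM_i .
\label{eq.back}
\end{align}
A scalar stationary Gaussian process is time reversible. Hence $\GM_j$ is standard Gaussian and independent of $\AM_{>j}\triangleq(\AM_{j+1},\AM_{j+2},\dots)$.

\begin{Theorem}
\label{th.main}
Given $\Phi$ and $\tau>0$, there are constants $C,\eta_0>0$ with the following property. Fix $0<\eta\le\eta_0$ and an integer $1\le N\le\tau/\eta$, and let $n\to\infty$ with $q/n\to\eta$.

(a) The estimator \eqref{eq.filt}--\eqref{eq.upd} below stores at most $3n$ numbers of $O(\log n)$ bits each, and satisfies
\begin{align*}
\limsup_{n\to\infty}\ \tfrac1n\E\|\hat\xv-\xv\|^2\le\exp(-\mu\eta N+C\sqrt\eta).
\end{align*}

(b) Every sequence of $S$-bit estimators with $S=o(n^2)$ satisfies
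\begin{align*}
\liminf_{n\to\infty}\ \tfrac1n\E\|\hat\xv-\xv\|^2\ge\exp(-\mu\eta N-C\sqrt\eta).
\end{align*}
\end{Theorem}

For small $\eta$, the optimal exponent is thus $\mu/n$ per row. In the proof, $C$ denotes constants that depend only on $\Phi$ and $\tau$ and may change from line to line. We take $\eta_0$ small, and $n$ large in terms of $\eta$.

\subsection{A filtered Kaczmarz algorithm}
Divide the sweeps into segments of length $L=\lceil\eta^{-1/2}\rceil$. The estimate $\zv$ starts at $0$ and is held fixed within each segment. Number the sweeps of the current segment by $1,\dots,L$, and compute
\begin{align}
\rv_j=\bv_j-\AM_j\zv,\qquad
\yv_j=\frac1\sigma\sum_{i=d+1}^{j}g_{j-i}\sum_{l=0}^d\phi_l\rv_{i-l},\qquad
\wv_j=\frac1\sigma\sum_{l=0}^d\phi_l\yv_{j-l}.
\label{eq.filt}
\end{align}
The formula for $\yv_j$ applies for $d<j\le L-d$, and $\yv_j=0$ otherwise. At the end of the segment, $\zv$ is replaced by
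\begin{align}
\zv^+=\zv+\frac1n\sv,\qquad \sv=\sum_{j=1}^L\AM_j^T\wv_j .
\label{eq.upd}
\end{align}
The output is the last value of $\zv$.

An entry of $\wv_j$ depends only on the same entry of $\rv_1,\dots,\rv_j$. Each row can therefore be added to $\sv$ and discarded as soon as it is read, as in \eqref{eq.ka}. We store $\zv$, $\sv$ and the residuals of the segment, which makes $2n+Lq\le3n$ numbers. They are rounded to multiples of $n^{-3}$ and clipped to $[-n^3,n^3]$.

\begin{pf}[Proof of Theorem~\ref{th.main}(a)]
Outside an event of probability $e^{-\Omega(n)}$, we have $\|\xv\|\le2\sqrt n$ and $\|\AM_j\|\le2\sqrt n$ for all $1\le j\le N$. Then no clipping occurs, and rounding changes the residuals and $\zv^+$ by $o(1)$. Since the stored numbers are bounded by $n^3$, events of probability $e^{-\Omega(n)}$ contribute $o(1)$ to all second moments below. We may thus analyze a segment in exact arithmetic.

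Let $\ev=\xv-\zv$. By \eqref{eq.ar} and \eqref{eq.back},
\begin{align*}
\yv_j=\sum_{i=d+1}^jg_{j-i}\EM_i\ev,\qquad \sv=\sum_{j=d+1}^{L-d}\GM_j^T\yv_j .
\end{align*}
Let $\EM$ be the stack of $\EM_{d+1},\dots,\EM_L$. It is independent of $\ev$ and of the matrices $\GM_j^\circ\triangleq\sum_{i\le d}g_{j-i}\EM_i$, and we first condition on $\ev$ and these matrices.

Let $\Gamma=(g_{j-i})$, with rows $d<j\le L-d$ and columns $d<i\le L$. Let $\Gamma_+$ keep only the entries with $i\le j$. Then
\begin{align*}
\sv=\EM^T\KM\EM\ev+\sv^\circ,\qquad \KM=(\Gamma^T\Gamma_+)\otimes\IM_q,\qquad \sv^\circ=\sum_j(\GM^\circ_j)^T\yv_j .
\end{align*}
The filter is all-pass, so $\|\Gamma\|\le1$. With $M\triangleq\|\Gamma_+\|_F^2$, this gives $\tr\KM=qM$ and $\|\KM\|_F^2\le qM$. Geometric decay of the $g_l$ gives $\mu L-C\le M\le L$. The Gaussian moment identities
\begin{align*}
\E\,\EM^T\KM\EM\ev=(\tr\KM)\ev,\qquad
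\E\|\EM^T\KM\EM\ev\|^2=\big[(\tr\KM)^2+\tr(\KM^2)+n\|\KM\|_F^2\big]\|\ev\|^2
\end{align*}
now show that
\begin{align*}
\E\big\|\ev-\tfrac1n\EM^T\KM\EM\ev\big\|^2\le\big(1-\eta M+\eta^2M^2+o(1)\big)\|\ev\|^2 .
\end{align*}

The vector on the left is even in $\EM$, while $\sv^\circ$ is odd, so the cross term vanishes. Since $\|\Gamma_+\|\le\sum_l|g_l|\le C$, the stack of the $\yv_j$ has covariance at most $C\|\ev\|^2\IM$. Hence $\E\|\sv^\circ\|^2\le C\|\ev\|^2\sum_j\|\GM_j^\circ\|_F^2$. The last sum adds $nq$ independent copies of a Gaussian quadratic form with bounded mean. It is therefore at most $Cnq$, except with probability $e^{-\Omega(n)}$.

Removing the conditioning and using $\eta^2L^2\le4\eta$, we obtain
\begin{align*}
\E\|\xv-\zv^+\|^2\le e^{-\mu\eta L+C\eta}\,\E\|\xv-\zv\|^2+o(n).
\end{align*}
There are at most $\tau/\sqrt\eta$ complete segments, and $\eta L\le2\sqrt\eta$. Return to the global numbering of the sweeps, and let $\zv_j$ be the estimate stored after sweep $j$. Then
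\begin{align}
\E\|\xv-\zv_j\|^2\le n\exp(-\mu\eta j+C\sqrt\eta),\qquad 1\le j\le N,
\label{eq.ub}
\end{align}
and $j=N$ gives the claim.
\end{pf}

\subsection{The information gained in one sweep}
By fixing the seed, it suffices to prove lower bounds for deterministic estimators. Let $W_j$ be the state after sweep $j$, and define
\begin{align*}
\cV_j\triangleq(W_j,\AM_{\ge j},\bv_j),\qquad J_j\triangleq I(\xv;W_j\mid\AM_{\ge j},\bv_j).
\end{align*}
We have $J_1=0$ and $0\le J_j\le S$.

Let $\pi_j(\xv)\in\R^{n-q}$ be the coordinates of the projection of $\xv$ on $\ker\AM_j$, in an orthonormal basis determined by $\AM_j$. Given $(\AM_{\ge j},\bv_j)$, this vector is standard Gaussian, so
\begin{align*}
H_j\triangleq h(\pi_j(\xv)\mid\cV_j)=\tfrac{n-q}2\log(2\pi e)-J_j .
\end{align*}
The estimate is a function of $\cV_N$, and Gaussian vectors maximize entropy for a given second moment. Hence
\begin{align}
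\E\|\hat\xv-\xv\|^2\ge(n-q)\exp\Big(-\frac{2J_N}{n-q}\Big).
\label{eq.mse}
\end{align}
It remains to bound the growth of $J_j$. The first lemma says that a vector with large entropy stays away from subspaces of low dimension.

\begin{Lemma}
\label{le.dist}
Let $\yv\in\R^p$ satisfy $\E\|\yv\|^2\le p$ and $h(\yv\mid\cV)\ge\frac p2\log(2\pi e)-J$. Let $\cL$ be a linear subspace determined by $\cV$, of dimension at most $r$, where $1\le r\le p-2$. Then
\begin{align*}
\E\log\dist(\yv,\cL)^2\ge\log(p-r)-\frac{2J+r\log(p/r)+2\log(ep)}{p-r-1}.
\end{align*}
\end{Lemma}
\begin{pf}
We may enlarge $\cL$ to dimension $r$. Put $k=p-r$, and let $\yv'$ and $\yv''$ be the coordinates of $\yv$ in $\cL$ and $\cL^\perp$. Then $h(\yv\mid\cV)\le h(\yv')+h(\yv'')$ and $h(\yv')\le\frac r2\log(2\pi ep/r)$.

Let $\omega_k\le k(2\pi e/k)^{k/2}$ be the area of the unit sphere in $\R^k$. The function $e^{-\|\vv\|/\sqrt p}/(\omega_k\sqrt p\,\|\vv\|^{k-1})$ is a probability density on $\R^k$. Entropy is at most cross entropy, so
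\begin{align*}
h(\yv'')\le\log(\omega_k\sqrt p)+1+(k-1)\E\log\|\yv''\| .
\end{align*}
Since $\|\yv''\|=\dist(\yv,\cL)$, the claim follows by combining these inequalities.
\end{pf}

Fix $j$ and an integer $1\le r\le n-q-2$. Let $\xv^0=\xv,\xv^1,\dots,\xv^r$ be conditionally independent and identically distributed given $\cV_j$. Form the matrix of differences and its QR factorization,
\begin{align*}
\Delta\triangleq[\xv^1-\xv^0,\dots,\xv^r-\xv^0]=\UM\TM,\qquad\text{so that}\quad\AM_j\Delta=0 .
\end{align*}
Here $\UM$ has orthonormal columns $\uv_1,\dots,\uv_r$. The diagonal entry $t_i>0$ of $\TM$ is the distance from $\xv^i$ to the affine hull of $\xv^0,\dots,\xv^{i-1}$.

Apply Lemma~\ref{le.dist} to $\pi_j(\xv^i)$, with $\cV=(\cV_j,\xv^0,\dots,\xv^{i-1})$ and with $\cL$ spanned by $\pi_j(\xv^0),\dots,\pi_j(\xv^{i-1})$. This gives
\begin{align}
\E\log t_i^2\ge\log(n-q-r)-\frac{2J_j+r\log(n/r)+2\log(en)}{n-q-r-1}.
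\label{eq.t}
\end{align}
In particular, $\log t_i$ is integrable.

\begin{Lemma}
\label{le.step}
With $\cZ\triangleq(\xv^0,W_j,\AM_{>j})$, it holds that
\begin{align}
r(J_{j+1}-J_j)\le S+h(\AM_{j+1}\Delta\mid\cZ)-\frac q2\sum_{i=1}^r\E\log(2\pi\sigma^2t_i^2)-\frac12\E\|\GM_j\UM\|_F^2 .
\label{eq.step}
\end{align}
\end{Lemma}
\begin{pf}
We bound $h(\Delta\mid\cZ)$ from both sides. For full-rank $\AM\in\R^{q\times n}$ and $\Delta\in\R^{n\times r}$, let $\lambda_\AM$ be Lebesgue measure on the subspace $\{\Delta:\AM\Delta=0\}$. Let $\lambda_\Delta$ be Lebesgue measure on $\{\AM:\AM\Delta=0\}$. Then
\begin{align}
\det(\AM\AM^T)^{-r/2}\,\lambda_\AM(d\Delta)\,d\AM=\det(\Delta^T\Delta)^{-q/2}\,\lambda_\Delta(d\AM)\,d\Delta .
\label{eq.bp}
\end{align}
To see this, take a continuous function with compact support among the full-rank pairs. Multiply it by the $\mathcal N(0,\epsilon\IM)$ density evaluated at $\AM\Delta$, integrate in the two possible orders, and let $\epsilon\to0$. Neither side charges the remaining pairs, because $q+r\le n$.

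Let $f$ be the conditional density of $\xv$ given $\cV_j$ on the solution set of sweep $j$, so that $\E\log f(\xv^i)=-H_j$. Let $\gamma$ be the conditional density of $\AM_j$ given $\AM_{>j}$. By \eqref{eq.back}, it is Gaussian with mean $\MM=\AM_j-\sigma\GM_j$ and independent entries of variance $\sigma^2$.

Condition on $(\xv^0,\AM_{>j})$. By \eqref{eq.bp}, the triple $(W_j,\AM_j,\Delta)$ has the density
\begin{align*}
P=\Pr(W_j=w\mid\xv^0,\AM_{\ge j})\,\gamma(\AM_j)\,\det(\AM_j\AM_j^T)^{r/2}\prod_{i=1}^r\frac{f(\xv^i)}{t_i^{\,q}}
\end{align*}
with respect to counting measure times $\lambda_\Delta(d\AM_j)\,d\Delta$. In particular, $\Delta$ has a conditional density $\psi$ given $\cZ$. Compare $P$ with
\begin{align*}
Q=2^{-S}\,\psi(\Delta)\,\frac{\gamma(\AM_j)}{Z},\qquad
Z\triangleq\int\gamma\,d\lambda_\Delta=(2\pi\sigma^2)^{-qr/2}\exp\Big(-\frac{\|\MM\UM\|_F^2}{2\sigma^2}\Big).
\end{align*}
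The total mass of $Q$ is at most one, so $\E\log(P/Q)\ge0$. The first factor of $P$ is at most one, and $\AM_j\UM=0$ gives $\MM\UM=-\sigma\GM_j\UM$. Put $\beta=\frac12\E\log\det(\AM_j\AM_j^T)$, which does not depend on $j$. We obtain
\begin{align}
h(\Delta\mid\cZ)\ge r(H_j-\beta)+\frac q2\sum_{i=1}^r\E\log(2\pi\sigma^2t_i^2)+\frac12\E\|\GM_j\UM\|_F^2-S .
\label{eq.low}
\end{align}

For the upper bound, write each $\xv^i$, $i\ge1$, in the coordinates $(\AM_{j+1}\xv^i,\pi_{j+1}(\xv^i))$. The Jacobian is $\det(\AM_{j+1}\AM_{j+1}^T)^{1/2}$. By the chain rule, and since conditioning reduces entropy,
\begin{align*}
h(\Delta\mid\cZ)+r\beta\le h(\AM_{j+1}\Delta\mid\cZ)+\sum_{i=1}^rh\big(\pi_{j+1}(\xv^i)\mid W_j,\AM_{>j},\AM_{j+1}\xv^i\big).
\end{align*}
The pair $(\xv^i,\cV_j)$ has the same law as $(\xv,\cV_j)$, and $\cV_{j+1}$ is a function of $(W_j,\AM_{>j},\bv_{j+1})$. Each term of the sum is therefore at most $H_{j+1}$. Together with \eqref{eq.low} and $H_j-H_{j+1}=J_{j+1}-J_j$, this proves \eqref{eq.step}.
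\end{pf}

\subsection{The lower bound}
We run the filtered algorithm alongside the given estimator. Its error bounds the spread of the posterior from above, while the entropy bounds it from below. The proof shows that the gap between these two bounds stays small.

\begin{pf}[Proof of Theorem~\ref{th.main}(b)]
Append the state of \eqref{eq.filt}--\eqref{eq.upd} to $W_j$. We may then assume that $n\le S=o(n^2)$. Take $r=\lceil\sqrt S\,\rceil$, so that $r\to\infty$, $r=o(n)$ and $S/r=o(n)$. Define
\begin{align*}
D_j\triangleq\max\Big\{0,\ \max_{1\le i\le j}\Big(\frac{2J_i}n-\mu\eta i\Big)\Big\}.
\end{align*}
Call an index $1\le j<N$ {\em regular} if sweeps $j+1-d,\dots,j+1$ lie in one segment. We estimate the last three terms of \eqref{eq.step} in turn.

{\em 1) The next right-hand side.} We have $h(\AM_{j+1}\Delta\mid\cZ)\le r\,h(\bv_{j+1}\mid W_j,\AM_{>j})$. For regular $j$,
\begin{align*}
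\bv_{j+1}=\AM_{j+1}\zv_j-\sum_{l=1}^d\phi_l\rv_{j+1-l}+\sigma\EM_{j+1}(\xv-\zv_j).
\end{align*}
Up to a rounding error of mean square $o(1)$, the first two terms are functions of $(W_j,\AM_{>j})$. The last term has mean square $\sigma^2q\,\E\|\xv-\zv_j\|^2$, since $\EM_{j+1}$ is independent of $(\xv,\zv_j)$. By \eqref{eq.ub},
\begin{align}
h(\bv_{j+1}\mid W_j,\AM_{>j})\le\frac q2\big[\log(2\pi e\sigma^2n)-\mu\eta j+C\sqrt\eta\,\big].
\label{eq.e1}
\end{align}

{\em 2) The distances.} For every $j$, inequality \eqref{eq.t} and $\eta j\le\tau$ give
\begin{align}
\E\log t_i^2\ge\log n-\mu\eta j-C(D_j+\eta).
\label{eq.e2}
\end{align}

{\em 3) The backward innovation.} We claim that for regular $j$,
\begin{align}
\frac1r\E\|\GM_j\UM\|_F^2\ge q\big[1-\mu-C(D_j+\sqrt\eta)\big].
\label{eq.e3}
\end{align}
This is trivial if $\mu=1$, so let $\mu<1$. Put $k=j-d+1\ge1$ and
\begin{align*}
\cG\triangleq(W_k,\AM_k,\dots,\AM_j,\bv_k,\dots,\bv_j).
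\end{align*}
The innovations $\EM_{>j}$ are independent of $(\xv,\cG)$. The pair $(\cG,\EM_{>j})$ is equivalent to $(W_k,\AM_{\ge k},\bv_k,\dots,\bv_j)$, and it determines $\cV_j$. Running \eqref{eq.ar} forward in \eqref{eq.back} shows that
\begin{align*}
\GM_j=\PM+\sqrt{1-\mu}\,\FM,\qquad \FM\triangleq(1-\mu)^{-1/2}\sum_{l=1}^dg_{-l}\EM_{j+l},
\end{align*}
where $\PM$ is a linear combination of $\AM_k,\dots,\AM_j$. Thus $\PM\xv$ is determined by $\cG$, and $\FM$ is standard Gaussian.

Let $\xi\in\R^p$, $p=n-dq$, be the coordinates of $\xv$ in the common kernel of $\AM_k,\dots,\AM_j$. The vectors $\bv_{k+1},\dots,\bv_j$ are functions of $(\xv,\AM_{\ge k})$, so the chain rule gives $I(\xv;W_k\mid\AM_{\ge k},\bv_k,\dots,\bv_j)\le J_k$. Hence
\begin{align*}
h(\xi\mid\cG)\ge\tfrac p2\log(2\pi e)-J_k .
\end{align*}

The restriction $\FM_0$ of $\FM$ to this kernel is a standard Gaussian $q\times p$ matrix, independent of $(\xi,\cG)$. Its row space is uniformly distributed. By Han's inequality \cite[Thm.~17.6.1]{ct}, the entropy of $q$ out of $p$ coordinates is, on average over the choice of coordinates, at least $q/p$ times the joint entropy. Applying this in a uniformly random orthonormal basis, we get
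\begin{align*}
h(\FM_0\xi\mid\cG,\EM_{>j})\ge\tfrac qp\,h(\xi\mid\cG)+\tfrac12\E\log\det(\FM_0\FM_0^T).
\end{align*}
The determinant is a product of $q$ variables $\chi^2_\nu$ with $\nu>p-q$, and $\E\log\chi^2_\nu\ge-\log\E(1/\chi^2_\nu)=\log(\nu-2)$. It follows that
\begin{align*}
h\Big(\frac{\GM_j\xv}{\sqrt n}\Bigm|\cV_j\Big)\ge h\Big(\frac{\GM_j\xv}{\sqrt n}\Bigm|\cG,\EM_{>j}\Big)
\ge\frac q2\big[\log(2\pi e(1-\mu))-\mu\eta j-C(D_j+\eta)\big].
\end{align*}

The vector $t_i\uv_i$ equals $\xv^i$ minus a linear combination of the earlier copies. So $t_i\|\GM_j\uv_i\|$ is at least the distance from $\GM_j\xv^i$ to the span of $\GM_j\xv^0,\dots,\GM_j\xv^{i-1}$. The vector $\GM_j\xv^i/\sqrt n\in\R^q$ has mean square $q$, and Lemma~\ref{le.dist} yields
\begin{align*}
\E\log\big(t_i^2\|\GM_j\uv_i\|^2\big)\ge\log\big(nq(1-\mu)\big)-\mu\eta j-C(D_j+\eta).
\end{align*}
On the other hand, $t_i$ is at most the distance from $\xv^i$ to the average of the earlier copies. Since $\zv_j$ is a function of $\cV_j$, \eqref{eq.ub} gives
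\begin{align*}
\E t_i^2\le(1+1/i)\,\E\|\xv-\E[\xv\mid\cV_j]\|^2\le(1+1/i)\,n\,e^{-\mu\eta j+C\sqrt\eta}.
\end{align*}
Two applications of Jensen's inequality now show that
\begin{align*}
\E\|\GM_j\uv_i\|^2\ge\frac{q(1-\mu)}{1+1/i}\,e^{-C(D_j+\sqrt\eta)} .
\end{align*}
Averaging over $i\le r$ proves \eqref{eq.e3}, because $r\to\infty$.

{\em 4) Conclusion.} Insert \eqref{eq.e1}--\eqref{eq.e3} into \eqref{eq.step}. The terms $\log(2\pi\sigma^2n)-\mu\eta j$ cancel, and for regular $j$ we are left with
\begin{align*}
J_{j+1}-J_j\le\frac q2\big[\mu+C(D_j+\sqrt\eta)\big],\qquad\text{hence}\qquad D_{j+1}\le(1+C\eta)D_j+C\eta^{3/2}.
\end{align*}
For the other $j$, use \eqref{eq.e2} and $h(\bv_{j+1})\le\frac q2\log(2\pi en)$, and drop the last term of \eqref{eq.step}. This gives $D_{j+1}\le(1+C\eta)D_j+C\eta$. There are at most $d$ such indices per segment, so at most $C/\sqrt\eta$ in all.

Since $D_1=0$ and $N\le\tau/\eta$, we conclude that $D_N\le C\sqrt\eta$. The result follows from \eqref{eq.mse}.
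\end{pf}

\subsection{First-order drift and persistent excitation}
For $\Phi(z)=1-\alpha z$ we have $g_{-1}=-\alpha$, so that $\mu=\sigma^2=1-\alpha^2$. The next lemma shows that the KA itself then attains the optimal exponent, without knowing $\alpha$ or $q$.

\begin{Lemma}
\label{le.ka}
For any $\Phi$, any $q$ and $0<\delta\le1$, the KA with $\lambda=1$ and $\xv_0=0$ satisfies
\begin{align*}
\tfrac1n\E\|\xv_k-\xv\|^2\le\exp\Big(-\frac{\sigma^2k}{(1+\delta)n+2}\Big)+ke^{-\delta^2n/8}.
\end{align*}
\end{Lemma}
\begin{pf}
Given $\xv$ and all earlier rows of the stationary process, $\av_k\sim\mathcal N(\bar\av_k,\sigma^2\IM)$. The predictor $\bar\av_k$ has law $\mathcal N(0,(1-\sigma^2)\IM)$.

Let $X$ be the component of $\av_k$ along the current error, and let $Y=\|\av_k\|^2-X^2$. These are conditionally independent, and the step removes the fraction $X^2/(X^2+Y)$ of the squared error. Replacing $X$ by its centered version $X_0$ makes $|X|$ stochastically smaller. By the Cauchy--Schwarz inequality, the conditional mean of the fraction is thus at least
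\begin{align*}
\frac{(\E X_0^2)^2}{\E[X_0^2(X_0^2+Y)]}=\frac{\sigma^2}{3\sigma^2+\E Y}\ge\frac{\sigma^2}{\|\bar\av_k\|^2+\sigma^2(n+2)} .
\end{align*}
Iterating this on the event that $\|\bar\av_i\|^2\le(1+\delta)(1-\sigma^2)n$ for all $i\le k$ gives the first term. The complementary event has probability at most $ke^{-\delta^2n/8}$ by the Chernoff bound, and it is independent of $\xv$. On that event we use $\|\xv_k-\xv\|\le\|\xv\|$.
\end{pf}

In the first-order case the lower bound can also be made non-asymptotic and uniform in $\alpha$. From now on, $C$ denotes absolute constants.

\begin{Theorem}
\label{th.ar1}
There is an absolute constant $c_0>0$ such that the following holds. Let $\Phi(z)=1-\alpha z$ with $|\alpha|<1$, and let $q\le n/2$, $S\ge n$ and $0<\delta\le1$. If
\begin{align}
S\Lambda\le c_0(\delta\mu q)^2,\qquad\text{where}\quad\Lambda\triangleq\frac{\mu qN}n+\log\frac e{\delta\mu},
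\label{eq.cond}
\end{align}
then every $S$-bit estimator satisfies
\begin{align*}
\E\|\hat\xv-\xv\|^2\ge(n-q)\exp\Big(-(1+\delta)\frac{\mu qN}{n-q}\Big).
\end{align*}
\end{Theorem}
\begin{pf}
Let $1\le r\le q/4$. Now $\cV_j$ is equivalent to $(W_j,\AM_j,\bv_j,\EM_{>j})$, and $\EM_{>j}$ is independent of $(\xv,W_j,\AM_j)$. Hence $\EM_{j+1}$ is independent of $\Delta$. From $\AM_j\Delta=0$ we get
\begin{align*}
\AM_{j+1}\Delta=\sigma\EM_{j+1}\Delta,\qquad \GM_j\UM=-\alpha\EM_{j+1}\UM .
\end{align*}
It follows that $\E\|\GM_j\UM\|_F^2=(1-\mu)qr$, and that
\begin{align*}
h(\AM_{j+1}\Delta\mid\cZ)\le h(\sigma\EM_{j+1}\Delta)=\frac q2\sum_{i=1}^r\E\log(2\pi e\sigma^2t_i^2)+I(\TM;\EM_{j+1}\Delta).
\end{align*}
Lemma~\ref{le.step} therefore reduces to
\begin{align}
J_{j+1}-J_j\le\frac{\mu q}2+\frac{S+I(\TM;\EM_{j+1}\Delta)}r .
\label{eq.ar1}
\end{align}

Write the QR factorization $\EM_{j+1}\UM=\QM\RM$. By the Bartlett decomposition \cite{mu}, the matrices $\QM$, $\RM$ and $\TM$ are independent. The $\nu=r(r+1)/2$ free entries of $\RM$ are independent Gaussian or $\chi$ variables. Their densities are uniformly bounded, so $h(\RM)\ge-C\nu$.

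The map $\RM\mapsto\RM\TM$ on upper triangular matrices has Jacobian $\prod_it_i^{\,i}$. Hence
\begin{align*}
I(\TM;\EM_{j+1}\Delta)=I(\TM;\RM\TM)=h(\RM\TM)-h(\RM)-\sum_{i=1}^ri\,\E\log t_i .
\end{align*}
Since $\E\|\RM\TM\|_F^2=q\,\E\|\Delta\|_F^2\le2qrn$, we have $h(\RM\TM)\le\frac\nu2\log(Cqn/r)$. By \eqref{eq.t}, $\E\log t_i^2\ge\log n-C(1+J_j/n)$. Thus \eqref{eq.ar1} becomes
\begin{align}
J_{j+1}-J_j\le\frac{\mu q}2+\frac Sr+Cr\Big(\log\frac qr+\frac{J_j}n\Big).
\label{eq.rec}
\end{align}

Choose $r=\lceil4S/(\delta\mu q)\rceil$, so that $S/r\le\delta\mu q/4$. By \eqref{eq.cond} and $S\ge n$, we have $r\le5c_0\delta\mu q/\Lambda$, which is at most $q/4$ for small $c_0$. The function $r\log(q/r)$ increases on this range. As long as $J_j\le\mu qN\le n\Lambda$, the last term of \eqref{eq.rec} is therefore at most $Cc_0\log(1/c_0)\,\delta\mu q$. This is at most $\delta\mu q/4$ for small $c_0$.

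By induction, $J_j\le(1+\delta)\mu qj/2\le\mu qN$ for all $j\le N$, and \eqref{eq.mse} concludes the proof.
\end{pf}

Theorem~\ref{th.ar1} has a worst-case consequence whose statement involves no Gaussian model. Call a sequence of unit rows {\em $(m,\kappa)$-exciting} if every matrix $\BM$ formed by $m$ consecutive rows has rank $n$ and satisfies $\|\BM\|^2\|\BM^\dagger\|^2\le\kappa$. Here $\BM^\dagger$ is the pseudo-inverse.

\begin{Corollary}
\label{co.pe}
There are absolute constants $\kappa_0,c_1,C>0$ such that the following holds. Let $m\ge5n$, $\kappa\ge\kappa_0$, $K\ge1$ and $S\ge n$, and assume that
\begin{align}
S\Big(\frac K\kappa+\log\kappa\Big)\le c_1\frac{n^2}{\kappa^2}.
\label{eq.pe}
\end{align}
Then for every $S$-bit estimator there are an $(m,\kappa)$-exciting sequence of $mK$ rows and a vector $\xv$ with $\|\xv\|\le1$ such that
\begin{align*}
\E\|\hat\xv-\xv\|^2\ge\tfrac1{16}\,e^{-CK/\kappa},
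\end{align*}
where the expectation is over the seed of the estimator.
\end{Corollary}
\begin{pf}
Condition \eqref{eq.pe} implies $n\ge1/c_1$ and $K\le c_1n$. Take $\kappa_0=2^{15}$. Use first-order drift with $q=\lfloor n/2\rfloor$, $\alpha\ge0$, $\mu=\kappa_0/\kappa$ and $N=30K$, and divide the Gaussian unknown by $2\sqrt n$.

Normalize each row, repeat it $\ell=\lfloor m/(5n)\rfloor$ times, and give the first $mK$ equations to the estimator. A repeated sweep has length between $m/30$ and $m/10$. Every window therefore contains nine consecutive complete sweeps and meets at most $31$ sweeps.

The procedure just described is an $S$-bit estimator for the model \eqref{eq.ar}. For small $c_1$, Theorem~\ref{th.ar1} applies with $\delta=1$, and the rescaled mean square error is at least $\frac18e^{-60\kappa_0K/\kappa}$.

The singular values of a standard Gaussian $p\times n$ matrix lie between $|\sqrt p-\sqrt n|-s$ and $\sqrt p+\sqrt n+s$, with probability at least $1-2e^{-s^2/2}$ \cite[Cor.~5.35]{ve}. Nine consecutive sweeps equal $\Sigma^{1/2}\otimes\IM_q$ times a standard Gaussian matrix with at least $4n$ rows. Here $\Sigma=(\alpha^{|i-j|})$ has smallest eigenvalue at least $\frac{1-\alpha}{1+\alpha}\ge\frac\mu4$.

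Take $s=\sqrt n/4$. Outside an event of probability $2Nne^{-n/32}$, the following hold:
\begin{itemize}
\item the rescaled unknown has norm at most one;
\item every sweep has norm at most $2\sqrt n$, and every row has norm at least $\sqrt n/2$;
\item any nine consecutive sweeps have smallest squared singular value at least $\mu n/16$.
\end{itemize}
Each window then satisfies $\|\BM\|^2\le31\cdot16\,\ell$ and $\|\BM^\dagger\|^{-2}\ge\ell\mu/64$, so the sequence is $(m,\kappa)$-exciting.

We may assume that $\|\hat\xv\|\le1$. By the Cauchy--Schwarz inequality, the exceptional event then contributes at most $C\sqrt{Nn}\,e^{-n/64}$ to the error. For small $c_1$, this is less than half of the lower bound. Some realization outside that event must therefore have the stated error.
\end{pf}

\begin{Remark}
The order $K/\kappa$ of the exponent is attained by a classical method that stores $2n+1$ real numbers. For each window, with residual $\rv=\BM(\xv-\zv)$, accumulate $\BM^T\rv$ and $\|\rv\|^2$. Then add $\|\rv\|^2\BM^T\rv/\|\BM^T\rv\|^2$ to $\zv$, unless $\rv=0$. This is one Kaczmarz step for an aggregated equation. By the Kantorovich inequality, it multiplies the norm of the error by at most $(\kappa-1)/(\kappa+1)$.
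\end{Remark}

\section{Discussion and numerical illustration}
\label{sec:disc}

\subsection{Comparison with the bounds given in \cite{ds} and \cite{oz}}
For a window $\BM$ of unit rows, the bound of \cite{ds} multiplies the squared error by
\begin{align*}
1-\frac{\lambda(2-\lambda)}{(2+\lambda^2m^2)\|\BM^\dagger\|^2}.
\end{align*}
With $\lambda$ tuned to the window, the bound of \cite{oz} gives the factor $1-1/(\lfloor\log_2(2m)\rfloor\kappa)$. In both, the gain is proportional to the smallest {\em squared} singular value. If the same window is repeated, Chebyshev iteration replaces $\kappa$ by $\sqrt\kappa$ while storing $O(n)$ numbers.

Corollary~\ref{co.pe} shows that such an acceleration cannot be guaranteed once the rows change. In the range \eqref{eq.pe}, the exponent of \cite{oz} is within a factor $O(\log m)$ of the best that any algorithm can guarantee. A related limitation is known for rates certified by integral quadratic constraints, for linear time-invariant gradient methods \cite{ls}. Here the algorithm is arbitrary and sees the rows themselves.

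\subsection{Comparison with the memory bounds for independent rows}
For $\Phi=1$, the sweep length is a free parameter of the analysis. Letting $\eta\to0$ in Theorem~\ref{th.main} shows that the optimal relative error after $\tau n$ rows tends to $e^{-\tau}$. This supplies the leading constant that is not determined in \cite{o1,o2,o3}.

Those results hold in ranges that ours do not cover. They allow arbitrarily small errors and a constant success probability, and \cite{o1} allows any fixed multiple of $n^2$ bits.

Some restriction on $S$ is necessary in our results. An estimator that keeps the last $d$ values of $p$ of the $q$ equations can use \eqref{eq.ar} to form $p$ independent Gaussian equations per sweep. In exact arithmetic, the KA applied to them gains the factor $(1-1/n)^p$ per sweep. This beats the exponent $\mu q/n$ when $p>\mu q$, and it requires $O(dpn)$ stored numbers.

\subsection{A numerical illustration}
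One might expect the optimal exponent to be the prediction error $\sigma^2$, since this is the new part of each row. Theorem~\ref{th.main} shows that this is true for first-order drift but false in general. For $d=2$, formula \eqref{eq.mu} reads
\begin{align*}
\mu=1-\phi_2^2-\phi_1^2(1-\phi_2)^2 .
\end{align*}
For $\Phi(z)=(1-\alpha z)^2$ we also have $\sigma^2=(1-\alpha^2)^3/(1+\alpha^2)$. These formulas give the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$\Phi(z)$ & $1$ & $1-0.9z$ & $(1-0.9z)^2$ & $1-0.99z$ & $(1-0.99z)^2$\\ \hline
$\sigma^2$ & $1$ & $0.19$ & $0.0038$ & $0.0199$ & $4.0\cdot10^{-6}$\\
$\mu$ & $1$ & $0.19$ & $0.227$ & $0.0199$ & $0.0379$
\end{tabular}
\end{center}
In the last two columns, the second pole reduces the prediction error by a factor of about $5000$. The optimal exponent nevertheless almost doubles.

\section{Summary}
\label{sec:sum}
For Gaussian autoregressive rows, short sweeps and a bounded horizon, the optimal convergence exponent under subquadratic memory is the causal energy $\mu$ of the all-pass filter $\Phi(z^{-1})/\Phi(z)$. A filtered KA attains it, and so does the plain KA for first-order drift. In the range \eqref{eq.pe}, the linear dependence on $\kappa$ in the known bounds for the KA is shared by all algorithms.

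Three questions are left open. The first is to extend Theorem~\ref{th.main} to spectra with a moving average part, where no finite set of sweeps forms a state as in step 3 of the proof. The second is to find the exact rate when $q/n$ is not small. The third is to close the gap, for first-order drift and small $\mu q/n$, between the roughly $(\mu q)^2$ bits allowed by \eqref{eq.cond} and the $O(\mu qn)$ numbers that suffice to do better.

\end{document}
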